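# A Short Convergence Proof for Arc-Search Path-Following Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's convergence theorem for two arc-search interior-point algorithms states that the iterates converge to a set of strictly complementary optimal solutions, and that the duality measure contracts by a factor of at most 3/4 in each iteration. We give a short, self-contained proof under the conditions used in the original one: the constraint matrix has full row rank, a strictly feasible primal-dual point exists, and each centering step meets a tolerance of at most a quarter of the current duality measure. The proof needs neither estimates for the arc nor the Goldman–Tucker theorem, and it allows the infeasibility that the centering test tolerates. We also show directly that the centering loop terminates when its tolerance is positive and its safeguard parameter is small enough.

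**Keywords:** Arc-search, interior-point method, strict complementarity, linear programming.

## 1 Introduction

A path-following algorithm approaches the solutions of a linear program while staying near the central path. Yang [9] proposed two such algorithms, which alternate Newton centering with a search along an ellipse. The main result, Theorem 3.1 of [9], says that both converge globally, with rate 3/4, and that all limit points are optimal and strictly complementary. Its proof goes through fifteen lemmas and two corollaries. Most of them serve to bound the derivatives of the arc and to derive a uniform lower bound on the step angle. Strict complementarity is taken from a lemma in [8], which rests on the Goldman–Tucker theorem [2]. The behavior of the centering loop is referred to [1].

The shortest earlier route known to us to strict complementarity of the limit points has two stages. The first shows that some strictly complementary solution exists. This can be done with a theorem of the alternative, or by constructing the exact central path and counting the nonzero coordinates of one of its limit points, as in Roos, Terlaky and Vial [7]. The second stage, due to Güler and Ye [3], compares the iterates with that solution and shows that the corresponding coordinates stay away from zero. Both stages appear in the textbook [8] and in the elementary exposition [5]. Infeasible iterates whose residuals are of the order of the duality measure are treated in [6] and, for nonlinear problems, in [4].

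In this paper we compare the iterates with their own limit point. The counting idea is the one used in [7] for the exact central path. Our observation is that, written as a sum of products, it applies directly to iterates that are neither exactly central nor exactly feasible. One formula then replaces both stages, and the central path never has to be constructed. For the rate we keep the last inequality in the proof of Lemma 2.10 of [9], and note that it needs only a positive step angle. This removes all estimates for the arc.

Section 2 states the algorithms. Section 3 proves the theorem for every infinite run, under Assumptions 1 and 2 and the tolerance condition (8) below. Section 4, which is not used in that proof, shows that an infinite run exists for positive tolerances and a small enough safeguard parameter. No result from the references is used in any proof.

We write $x\circ s$ for the componentwise product, $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $X,S$ for the diagonal matrices with diagonals $x,s$. Vector inequalities are componentwise. A point $z=(x,\lambda,s)\in\mathbf R^n\times\mathbf R^m\times\mathbf R^n$ is called *positive* if $(x,s)>0$. Marks on $z$ carry over to its blocks, so that $\bar z^k=(\bar x^k,\bar\lambda^k,\bar s^k)$.

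## 2 Arc-Search Algorithms for Linear Programming

Given $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$ and $c\in\mathbf R^n$, the primal and dual problems are

$$(LP)\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}$$

$$(DP)\qquad \max\ b^T\lambda\quad\text{subject to}\quad A^T\lambda+s=c,\quad s\ge0. \tag{2}$$

The residual of a point $z$ is

$$r(z)=(Ax-b,\ A^T\lambda+s-c).$$

The standing assumptions are those of [9].

**Assumptions:**

1. $A$ has rank $m$.
2. There is a positive point $z^o$ with $r(z^o)=0$.

Any feasible $x$ and $(\lambda,s)$ satisfy $c^Tx-b^T\lambda=x^Ts\ge0$. Hence $x$ solves (1) and $(\lambda,s)$ solves (2) whenever

$$r(z)=0,\qquad (x,s)\ge0,\qquad x\circ s=0. \tag{3}$$

Such a point is *strictly complementary* if also $x+s>0$.

All search directions are computed with the matrix

$$J(z)=\begin{bmatrix}A&0&0\\0&A^T&I\\S&0&X\end{bmatrix},$$

which is nonsingular at every positive $z$. Indeed, $J(z)(u,v,w)=0$ gives $u^Tw=-v^TAu=0$ and $w=-X^{-1}Su$. Thus $u=w=0$, and then $v=0$ by Assumption 1.

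### 2.1 Return to the central path

For $\mu>0$, put $F(z)=\bigl(r(z),\ x\circ s-\tfrac{\mu}{2}e\bigr)$. The centering routine of [9] is a damped Newton method for $F(z)=0$.

**Algorithm 2.1 (centering)**

*Data:* a positive point $z$, $\mu>0$, a tolerance $\epsilon$, and a safeguard parameter $\theta\in(0,1)$.

*Step 1:* Return $z$ if it is positive and

$$\|Ax-b\|\le\epsilon,\qquad \|A^T\lambda+s-c\|\le\epsilon,\qquad \|x\circ s-\tfrac{\mu}{2}e\|\le\epsilon. \tag{4}$$

*Step 2:* Solve $J(z)d=-F(z)$ for $d=(d_x,d_\lambda,d_s)$. Choose $t\in(0,1]$ to minimize $\|F(z+td)\|$ subject to

$$(x+td_x)\circ(s+td_s)\ge\theta\mu e. \tag{5}$$

Replace $z$ by $z+td$ and go to Step 1. ∎

### 2.2 Search along the ellipse

Fix $\sigma\in(0,1)$ and $\kappa\in\{1,1/\sqrt n\}$. At a positive point $\bar z$ with duality measure $\bar\mu=\bar x^T\bar s/n$, solve

$$J(\bar z)\dot z=(0,0,\bar\mu e),\qquad J(\bar z)\ddot z=(0,0,-2\kappa\,\dot x\circ\dot s), \tag{6}$$

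and form the arc

$$z(\alpha)=\bar z-\dot z\sin\alpha+\ddot z(1-\cos\alpha).$$

The *step angle* is the largest $\hat\alpha\in[0,\pi/2]$ such that

$$(x(\alpha),s(\alpha))\ge\sigma(\bar x,\bar s)\qquad\text{for all }\alpha\in[0,\hat\alpha]. \tag{7}$$

The inequality is strict at $\alpha=0$, so $\hat\alpha>0$ by continuity. The closed formulas for $\hat\alpha$ in [9] will not be needed.

**Algorithm 2.2 (arc-search)**

*Data:* a positive point $z^0$, $\mu_0>0$, and the parameters $\theta,\sigma,\kappa$.

**for** $k=0,1,2,\dots$

*Step 1:* Apply Algorithm 2.1 to $z^k$ with $\mu=\mu_k$ and a tolerance

$$\epsilon_k\le\mu_k/4. \tag{8}$$

Call the result $\bar z^k$, and put $\bar\mu_k=(\bar x^k)^T\bar s^k/n$.

*Step 2:* Form the arc at $\bar z^k$, with step angle $\alpha_k$, and set

$$z^{k+1}=z(\alpha_k),\qquad \mu_{k+1}=(1-\sin\alpha_k)\bar\mu_k. \tag{9}$$

**end (for)** ∎

The choices $\kappa=1$ and $\kappa=1/\sqrt n$ give Algorithms 2.3 and 2.4 of [9], where the start is $x^0=s^0=e$ and $\mu_0=1$.

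**Remark 2.1** In [9] the tolerance is a fixed $\epsilon>0$ and the run stops once $\mu_k<4\epsilon$. Thus (8) holds at every iteration before the stopping one, and this is the property used in the proofs there (Lemmas 2.2 and 2.10). A statement about limit points needs an infinite run, so we keep (8) and omit the stopping test. The choice $\epsilon_k=\min\{\epsilon,\mu_k/4\}$ reproduces every iteration of [9] before the stopping one. The analysis in [9] also treats $\bar z^k$ as exactly feasible, which we do not assume.

By (4) and (8), each centered point satisfies

$$\|r(\bar z^k)\|\le\mu_k,\qquad \tfrac14\mu_k\le\bar x_i^k\bar s_i^k\le\tfrac34\mu_k\quad(i=1,\dots,n). \tag{10}$$

Averaging over $i$ gives

$$\tfrac14\mu_k\le\bar\mu_k\le\tfrac34\mu_k. \tag{11}$$

## 3 Convergence Analysis

We start from the usual primal-dual orthogonality relation, with the residuals kept.

**Lemma 3.1** *For any two points $z$ and $z'$,*

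$$|(x-x')^T(s-s')|\le\|z-z'\|\,\|r(z)-r(z')\|.$$

**Proof:** Write $z-z'=(u,v,w)$, so that $r(z)-r(z')=(Au,\ A^Tv+w)$. Apply the Cauchy–Schwarz inequality to $u^Tw=-v^T(Au)+u^T(A^Tv+w)$. ∎

Taking a positive point for $z'$ is the standard way to obtain boundedness.

**Lemma 3.2** *Let Assumption 1 hold. Let $z^k$ be positive points such that $(x^k)^Ts^k$ is bounded and $r(z^k)\to r(z')$ for some positive $z'$. Then the sequence $z^k$ is bounded.*

**Proof:** Let $\delta>0$ be the smallest entry of $(x',s')$. By Lemma 3.1,

$$\begin{aligned}
\delta\|(x^k,s^k)\|&\le (s')^Tx^k+(x')^Ts^k\\
&=(x^k)^Ts^k+(x')^Ts'-(x^k-x')^T(s^k-s')\ \le\ O(1)+o(1)\|z^k\|.
\end{aligned}$$

Since $A^T\lambda^k+s^k$ is bounded and $A^T$ is injective, $\|\lambda^k\|=O(1+\|s^k\|)$. Hence $\|z^k\|\le O(1)+o(1)\|z^k\|$, which proves the claim. ∎

Taking a limit point for $z'$ will give strict complementarity.

**Theorem 3.1** *Let Assumptions 1 and 2 hold, and let $\bar z^k$ be an infinite sequence generated by Algorithm 2.2, with either value of $\kappa$, from any positive starting point, and with tolerances satisfying (8). Then:*

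*(a) $\bar\mu_{k+1}<\frac34\bar\mu_k$ for every $k$.*

*(b) The sequence is bounded and converges to its nonempty set of limit points.*

*(c) At every limit point $z^*$, the vector $x^*$ solves (1), the pair $(\lambda^*,s^*)$ solves (2), and $(x^*,s^*)$ is strictly complementary.*

**Proof:** (a) By (11), (9) and $0<\alpha_k\le\pi/2$,

$$\bar\mu_{k+1}\le\tfrac34\mu_{k+1}=\tfrac34(1-\sin\alpha_k)\bar\mu_k<\tfrac34\bar\mu_k.$$

(b) By (a), $\mu_k\le4\bar\mu_k\to0$. So (10) gives $\bar x^k\circ\bar s^k\to0$ and $r(\bar z^k)\to0=r(z^o)$, and the sequence is bounded by Lemma 3.2. A bounded sequence has limit points, and its distance to the set of them tends to zero.

(c) Pass to a subsequence with $\bar z^k\to z^*$. The limits in (b) show that $z^*$ satisfies (3), so it is optimal. By Lemma 3.1 and (10),

$$\left|\sum_{i=1}^n\frac{\bar x_i^k\bar s_i^k}{\mu_k}\Bigl(1-\frac{x_i^*}{\bar x_i^k}\Bigr)\Bigl(1-\frac{s_i^*}{\bar s_i^k}\Bigr)\right|
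=\frac{|(\bar x^k-x^*)^T(\bar s^k-s^*)|}{\mu_k}\le\|\bar z^k-z^*\|\to0. \tag{12}$$

The weights $\bar x_i^k\bar s_i^k/\mu_k$ lie in $[\frac14,\frac34]$. If $x_i^*+s_i^*>0$, one bracket in the $i$th term tends to $0$ and the other equals $1$, so the term tends to $0$. If $x_i^*=s_i^*=0$, both brackets equal $1$, so the term is at least $\frac14$. By (12) there is no index of the second kind. Hence $x^*+s^*>0$. ∎

**Remark 3.1** The proof uses the centering routine only through its acceptance test, so it holds for any routine that returns a positive point satisfying (4). That test also gives $|\bar\mu_k-\mu_k/2|\le\epsilon_k/\sqrt n$, by the Cauchy–Schwarz inequality. The factor $\frac34$ in (a) can therefore be replaced by $\frac12+\frac1{4\sqrt n}$.

## 4 Termination of the Centering Step

Theorem 3.1, like its counterpart in [9], concerns the sequence that the algorithm generates. For the centering loop, [9] relies on Cartis and Gould [1], who prove convergence of a closely related Newton method and bound its complexity. We give a direct termination proof, so that the existence of the sequence does not rest on a citation either. Some restriction on $\theta$ is needed for this purpose: if $\theta>3/4$ and $\epsilon\le\mu/4$, no point satisfying (5) can pass the test (4).

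**Lemma 4.1** *Let Assumptions 1 and 2 hold, and let $\mu>0$, $\epsilon>0$ and $0<\theta<1/2$. From any positive point with $x\circ s\ge\theta\mu e$, Algorithm 2.1 is well defined and returns after finitely many steps.*

**Proof:** Let $z$ be a positive point with $x\circ s\ge\theta\mu e$ that fails (4). Then $\|F(z)\|>\epsilon$, and the Newton equation gives

$$F(z+td)=(1-t)F(z)+t^2(0,0,d_x\circ d_s).$$

Put $\eta=\min\{(\frac12-\theta)\mu,\ \epsilon/2\}$. Every $t\in(0,1]$ with $t\|d_x\circ d_s\|\le\eta$ satisfies

$$\begin{aligned}
(x+td_x)\circ(s+td_s)&\ge\bigl((1-t)\theta\mu+t\mu/2-t\eta\bigr)e\ge\theta\mu e,\\
\|F(z+td)\|&\le(1-t)\|F(z)\|+t\eta\le\|F(z)\|-t\epsilon/2.
\end{aligned} \tag{13}$$

The $t\in[0,1]$ satisfying (5) form a compact set, and by (13) the minimum of $\|F(z+td)\|$ over it is not attained at $0$. So the line search has a solution.

The new point $z^+$ is positive by the usual sign argument (compare [5]). By (5), $x_i^+$ and $s_i^+$ are nonzero and have the same sign. They cannot both be negative, because

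$$s_ix_i^++x_is_i^+=(2-t)x_is_i+t\mu/2>0.$$

Suppose that the loop, started at $\tilde z$, never returns. Each step multiplies the residual by $1-t\in[0,1)$. The residuals therefore tend to

$$\nu r(\tilde z)=r\bigl(\nu\tilde z+(1-\nu)z^o\bigr)$$

for some $\nu\in[0,1]$, and this is the residual of a positive point. Since $\|F\|$ decreases, $x^Ts$ stays bounded. By Lemma 3.2 the iterates have compact closure, and by (5) this closure consists of positive points. The continuous function $d=-J^{-1}F$ is bounded there, so a single $t>0$ satisfies (13) at every step. Then $\|F\|$ falls by at least $t\epsilon/2$ infinitely often, which is impossible. ∎

**Theorem 4.1** *Let Assumptions 1 and 2 hold. Suppose that $0<\theta\le\sigma^2/3$, that $x^0\circ s^0\ge\theta\mu_0e$, and that the tolerances in (8) are chosen positive. Then Algorithm 2.2 generates an infinite sequence, to which Theorem 3.1 applies.*

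**Proof:** We show by induction that $z^k$ is positive, $\mu_k>0$, and $x^k\circ s^k\ge\theta\mu_ke$. This holds for $k=0$. If it holds for $k$, Lemma 4.1 produces $\bar z^k$, and $z^{k+1}$ is positive by (7).

In (6), the vectors $\dot x,\ddot x$ lie in the kernel of $A$, so they are orthogonal to $\dot s,\ddot s$, which lie in the range of $A^T$. Summing the last block rows of (6) gives

$$(\bar s^k)^T\dot x+(\bar x^k)^T\dot s=n\bar\mu_k,\qquad (\bar s^k)^T\ddot x+(\bar x^k)^T\ddot s=0.$$

Hence $x(\alpha)^Ts(\alpha)=n\bar\mu_k(1-\sin\alpha)$, as in [9], and so $\mu_{k+1}=(x^{k+1})^Ts^{k+1}/n>0$. Finally, (7), (10) and $\mu_{k+1}\le\bar\mu_k\le\frac34\mu_k$ give

$$x^{k+1}\circ s^{k+1}\ge\sigma^2\,\bar x^k\circ\bar s^k\ge\frac{\sigma^2}{4}\mu_ke\ge\frac{\sigma^2}{3}\mu_{k+1}e\ge\theta\mu_{k+1}e.$$

This completes the induction. ∎

The condition on the starting point holds automatically for the start $x^0=s^0=e$, $\mu_0=1$ of [9]. For any other positive start it holds once $\theta$ is small enough.

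## 5 Conclusions

Under Assumptions 1 and 2 and the tolerance condition (8), the convergence theorem of [9] follows from the centering test, the positivity of the step angle, and one orthogonality inequality. Applied at a strictly feasible point, the inequality bounds the iterates. Applied at a limit point, it gives strict complementarity. The existence of a strictly complementary solution is not an input, and under the two assumptions it follows from Theorems 3.1 and 4.1. The lower bounds on the step angle in [9] measure the efficiency of the arc, but the theorem does not need them.
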